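# Performance Analysis of FastICA With a Learned Nonlinearity and a Cramér–Rao Bound for Unknown Rough Source Densities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tichavský, Koldovský, and Oja derived the asymptotic variances of one-unit and symmetric FastICA with a fixed nonlinearity. This paper extends both formulas to a nonlinearity that is re-estimated from the same data in every iteration by a kernel score estimator. The analysis assumes a root-$N$ consistent start, a fixed number of i.i.d. sources with finite moments of all orders, and smoothness and nondegeneracy conditions. The iteration converges, its limit is asymptotically Gaussian, and the variance contains one new explicit term. For sources with finite Fisher information, a fixed weight, and bandwidths $h\ge N^{-2/5+\varepsilon}$, this term is negligible if and only if $Nh^3\to\infty$. Second, we treat densities whose squared Hellinger distance from a shift by $t$ behaves as $at^\gamma$, $1<\gamma<2$, with the roughness confined to a known interval on which the density is positive. Their Fisher information is infinite. We derive a minimax bound of order $N^{-3/(1+\gamma)}$ on the squared error and show that one-unit FastICA attains it, including the constant, without knowing $a$, $\gamma$, or the density.**

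***Index Terms*—Blind source separation, Cramér–Rao bound, FastICA, independent component analysis (ICA), score estimation.**

## I. Introduction

Independent component analysis (ICA) recovers independent signals from their unknown linear mixtures. FastICA [2], [3] does so by a fixed-point iteration built on a scalar nonlinearity $g$. Its one-unit version extracts a single source, and its symmetric version extracts all sources under an orthogonality constraint.

The accuracy of both versions was studied by Tichavský, Koldovský, and Oja [1]. Their Proposition 1 gives Gaussian limits with closed-form variances for one iteration from the true solution. Later work corrected the variances for skewed sources and treated the converged estimators [4]–[6]. Kurtosis-based estimators in growing dimension were analyzed in [7]. In these results the nonlinearity is fixed.

The best nonlinearity is the score function of the source, which is unknown. It is therefore often estimated from the separated signal, parametrically [8], [9] or nonparametrically [10]–[12]. The closest limit theorem is due to Chen and Bickel [11]. They prove efficiency of a spline-based method for smooth densities, in a regime where estimating the score has no first-order effect. This leaves open what the variance is when the effect is not negligible.

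The question matters most for sources with infinite Fisher information. For them the Cramér–Rao bound (CRB) of [1] says nothing, and accuracy depends on how much of the score can be learned. Rates faster than $N^{-1/2}$ are classical for known nonregular densities [13]. They have recently been studied for unknown noise in location and regression models [14]–[16], and exact recovery of ICA sources with atoms is discussed in [17]. Our concern is the limit distribution and the optimal constant.

The purpose of this paper is to determine both. Several ideas are borrowed. A variance term caused by a degenerate U-statistic is known from small-bandwidth asymptotics in econometrics [18], and we use Hall's martingale method [19] to handle it. Linear filtering of an unknown shape gives the optimal second-order term for shift estimation in white noise [20]. The lower bound uses a nearly Gaussian prior in the manner of Pinsker [21] and an argument of van Trees type [22].

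Section II describes the model and the algorithm. Section III states the main result and applies it to regular and to rough densities. Section IV gives the lower bound, and Section V compares it with the algorithm. Section VI concludes. The longer proofs are in the Appendixes.

## II. Data Model and the Method

The data are $\mathbf X=\mathbf A\mathbf S$, where $\mathbf A$ is a nonsingular $d\times d$ matrix and $d\geq2$ is fixed. The $N$ columns of $\mathbf S=(s_{ki})$ are independent copies of a vector $(s_1,\dots,s_d)^T$ with independent components of zero mean and unit variance.

We write $\langle\cdot\rangle$ for the average over $i$, $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $\Delta_tv=v(\cdot+t)-v$. The Fourier transform is $\mathcal Fv(\omega)=\int e^{-\mathrm i\omega x}v(x)\,dx$. A density $f$ has score $\psi=-f'/f$ and Fisher information $\kappa(f)=4\|(\sqrt f)'\|^2$.

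The notation $a_N\prec c_N$, or $a_N=O_\prec(c_N)$, means that $a_N=O(N^\eta c_N)$ for every $\eta>0$. For random quantities, $O$ is replaced by $O_p$.

### A. Preprocessing

The data are centered and whitened with the sample mean and sample covariance. The result is a matrix $\mathbf Z$ with columns $\mathbf z_i$. Let $\mathbf U=(u_{ki})$ contain the sources normalized to sample mean zero and sample variance one, and let $\mathbf R=\mathbf U\mathbf U^T/N$.

### B. Learned Nonlinearity

Choose a function $g_0$, a weight $b$, and an even filter $\varphi$ with frequency response $\lambda=\mathcal F\varphi$. Put

$$K(x,x')=g_0(x)+\frac{\partial}{\partial x'}\big[b(x)\varphi(x-x')b(x')\big].\tag{1}$$

Given the current output $y_i=\mathbf w^T\mathbf z_i$, the nonlinearity and its derivative at the $i$th sample are computed from the other samples:

$$g_i=\frac1{N-1}\sum_{j\ne i}K(y_i,y_j),\qquad g_i'=\frac1{N-1}\sum_{j\ne i}\partial_1K(y_i,y_j).\tag{2}$$

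For $b=0$ this is the fixed nonlinearity $g_0$. In general, if $s$ has density $f$, then

$$g(x)\overset{\rm def}=\mathrm E[K(x,s)]=g_0(x)-b(x)(\varphi*D)(x),\qquad D=(bf)'-b'f,\tag{3}$$

with the derivative taken in the sense of distributions. For differentiable $f$ we have $D=bf'$. Thus $g$ approximates $\psi$ when $g_0=0$, $b\approx f^{-1/2}$, and $\varphi$ is a narrow smoothing kernel. This is a kernel form of the integration-by-parts estimator used in [8].

### C. One-Unit and Symmetric Algorithms

One iteration computes (2) from the current unit vector $\mathbf w$ and forms

$$\mathbf w^+=\langle\mathbf z_ig_i\rangle-\langle g_i'\rangle\mathbf w.\tag{4}$$

The sign of $\mathbf w^+$ is reversed if $\mathbf w^T\mathbf w^+<0$. The one-unit algorithm then normalizes $\mathbf w^+$.

The symmetric algorithm applies (4) and the sign rule to each row of an orthogonal matrix $\mathbf W$. Different rows may use different kernels. It then sets $\mathbf W\leftarrow(\mathbf W^+\mathbf W^{+T})^{-1/2}\mathbf W^+$.

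### D. Measure of the Separation Quality

As in [1], the gain matrix is defined by $\mathbf W\mathbf Z=\mathbf G\mathbf U$, with the outputs matched to the sources in order and sign. The element $G_{k\ell}$ measures the presence of source $\ell$ in output $k$.

## III. Analysis

Let $K$ be the kernel used for source $k$, let $g$ be given by (3) with $s=s_k$, and let $\tilde s_k$ be an independent copy of $s_k$. Define

$$\mu_k=\mathrm E[s_kg(s_k)],\quad\rho_k=\mathrm E[g'(s_k)],\quad\beta_k=\mathrm E[g^2(s_k)],\quad\nu_k=\mathrm E[g(s_k)],$$

$$\Omega_k=\frac1N\mathrm E\big[(K(s_k,\tilde s_k)-g(s_k))^2\big],\tag{5}$$

$$\tau_k=\mu_k-\rho_k,\qquad Q_k=\beta_k-\mu_k^2-\nu_k^2+\Omega_k.$$

All of these may depend on $N$. The main result is the following.

*Proposition 1:* Assume that

1) all sources have finite moments of all orders;

2) $s_k$ has a bounded density $f$ with $\|\Delta_tf\|^2\le C|t|^\gamma$ for some $\gamma\in(1,2]$;

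3) the kernel is nonrandom and has these properties:

- $g_0$ is fixed and smooth, and it and all its derivatives have polynomial growth;
- $b=b_N$ is smooth, vanishes outside $[-L_N,L_N]$ with $L_N\prec1$, and satisfies $\sup|b^{(m)}|\prec1$ for each $m\ge0$;
- $\lambda=\lambda_N$ takes values in $[0,1]$ and vanishes for $|\omega|>1/h$, where for some $\varepsilon>0$

$$N^\varepsilon\max\{N^{-1/2},N^{-2/(1+2\gamma)}\}\le h\le1;\tag{6}$$

4) $h^{\gamma-2}\prec|\tau_k|$ and $\Theta\prec Q_k$, where $\Theta=h^{\gamma-2}+(Nh^3)^{-1}$;

5) the $k$th row of the initial gain matrix is $\mathbf e_k^T+O_p(N^{-1/2})$.

Then the one-unit iteration converges with probability tending to one. At its limit, the vector $(N/V_k^{1U})^{1/2}(G_{k\ell})_{\ell\ne k}$ converges in distribution to $\mathcal N(\mathbf 0,\mathbf I)$, where

$$V_k^{1U}=\frac{\beta_k-\mu_k^2-\nu_k^2+\Omega_k}{(\mu_k-\rho_k)^2}.\tag{7}$$

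Suppose that the assumptions hold for every $k$, and that all ratios $|\tau_k/\tau_\ell|$ and $(1+V_k^{1U})/(1+V_\ell^{1U})$ are bounded. Then the symmetric iteration also converges with probability tending to one. At its limit, $(N/V_{k\ell}^{\rm SYM})^{1/2}G_{k\ell}$ converges in distribution to $\mathcal N(0,1)$ for $k\ne\ell$, where

$$V_{k\ell}^{\rm SYM}=\frac{Q_k+Q_\ell+\tau_\ell^2}{(|\tau_k|+|\tau_\ell|)^2}.\tag{8}$$

*Proof:* See Appendix A.

For $b=0$ and $h=1$ we have $\Omega_k=0$. Then (7) and (8) reduce to (22) and (23) of [1], with the known correction $-\nu_k^2$ [4], [5]. Our moment and smoothness assumptions are stronger than those needed in that special case. The new term $\Omega_k$ is the variance of the learned nonlinearity, and it may dominate the numerator.

Assumption 4) replaces the requirement of nonzero denominators in [1]. The reverse bounds always hold, by Lemma 1 in Appendix B. Assumption 5) is met by any root-$N$ consistent preliminary estimate, such as ordinary FastICA under the conditions of [5] or the estimator studied in [23].

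### A. Sources With Finite Fisher Information

*Corollary 1:* Assume 1), 5), and $\kappa(f)<\infty$. Let $g_0$ and $b$ be fixed functions as in 3), with $\int b^4f^2>0$. Let $\varphi(x)=h^{-1}\varphi_0(x/h)$, where $\mathcal F\varphi_0$ is even and continuous, takes values in $[0,1]$, equals one at zero, and vanishes outside $[-1,1]$. Put $g_\infty=g_0+b^2f\psi$, and suppose that

$$\tau_\infty=\mathrm E[g_\infty(s_k)(s_k-\psi(s_k))]\ne0.$$

If $h\to0$ and $h\ge N^{-2/5+\varepsilon}$, the one-unit conclusion of Proposition 1 holds with

$$V_k^{1U}\sim V_\infty+\frac{\|\varphi_0'\|^2\int b^4f^2}{\tau_\infty^2\,Nh^3}.\tag{9}$$

Here $V_\infty>0$ is the classical variance for $g_\infty$, with $\rho_k$ read as $\mathrm E[g_\infty\psi]$. In this range, the classical formula is therefore valid if and only if $Nh^3\to\infty$.

*Proof:* Finite Fisher information implies that $f$ is bounded and $f'\in L^2$, so 2) holds with $\gamma=2$. By (3), $g\to g_\infty$ in $L^2(f)$, and integration by parts gives $\rho_k=\mathrm E[g\psi]$. Hence $\mu_k,\nu_k,\beta_k,\rho_k$ converge to their values for $g_\infty$.

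The function $s-\psi(s)$ is orthogonal to $1$ and $s$ in $L^2(f)$. Since $\tau_\infty\ne0$, the function $g_\infty$ is not affine, and $V_\infty>0$.

The leading term of $K$ in mean square is $-b(x)b(x')\varphi'(x-x')$. A change of variable gives $Nh^3\Omega_k\to\|\varphi_0'\|^2\int b^4f^2$. This proves 4) and (9). ∎

### B. Optimum Filter for Rough Densities

Let $J$ be a bounded open interval and let $1<\gamma<2$. The class $\mathcal C(\gamma,J)$ consists of the continuous densities $f$ with zero mean, unit variance, and finite moments of all orders such that

- $f$ is positive on the closure of $J$;
- outside some compact interval $J_0\subset J$, the function $\sqrt f$ is locally absolutely continuous with a square-integrable derivative;
- for some $a=a(f)>0$,

$$H^2(t)\overset{\rm def}=\|\Delta_t\sqrt f\|^2\sim at^\gamma\qquad(t\downarrow0).\tag{10}$$

These densities are bounded and have infinite Fisher information. Their roughness may be concentrated at a point or spread over $J_0$. Define

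$$B=4a\,\Gamma(1+\gamma)\sin\frac{\pi\gamma}2,\qquad\omega_N=\Big(\frac{BN}{|J|}\Big)^{1/(1+\gamma)},\tag{11}$$

$$\kappa_N(f)=\frac B\pi\int_0^\infty\frac{\omega^{1-\gamma}\,d\omega}{1+(\omega/\omega_N)^{1+\gamma}}=\frac{B\,\omega_N^{2-\gamma}}{(1+\gamma)\sin\frac{\pi(2-\gamma)}{1+\gamma}}.\tag{12}$$

The following procedure needs only $J$ and a preliminary estimator.

*Step 1.* Apply the preliminary estimator to the first $n=\lfloor\sqrt N\rfloor$ samples. From its normalized $k$th output, form Gaussian kernel density estimates $\hat f$ and $\tilde f$ with bandwidths $n^{-1/3}$ and $1/\log N$.

*Step 2.* Solve $\|\Delta_t\hat f^{1/2}\|^2=\hat at^{\hat\gamma}$ for $\hat a,\hat\gamma$ at the two points $t=n^{-1/24}$ and $t=n^{-1/12}$. Insert the solution in (11) to obtain $\hat\omega$. If $\hat\gamma\notin(1,2)$, return the preliminary estimate.

*Step 3.* Put $g_0=0$, $h=1/(\hat\omega\log N)$, and

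$$\lambda(\omega)=\frac{\chi(h\omega)}{1+|\omega/\hat\omega|^{1+\hat\gamma}},\qquad b=\chi_N\cdot\Big(\tilde f+\frac1{\log N}\Big)^{-1/2}.\tag{13}$$

Both cutoffs are smooth and take values in $[0,1]$. The fixed even function $\chi$ equals one near zero and vanishes outside $[-1,1]$. The function $\chi_N$ is supported in $J$ and equals one at the points of $J$ farther than $1/\log N$ from its ends. Its $m$th derivative is $O(\log^mN)$.

*Step 4.* On the remaining samples, run the one-unit algorithm to convergence, starting from the preliminary estimate for those samples.

*Proposition 2:* Let $s_k$ have a density $f\in\mathcal C(\gamma,J)$, assume 1), and let the preliminary estimator satisfy 5). The mixing matrix may depend on $N$. Then Step 4 converges with probability tending to one, and

$$\sqrt{N\kappa_N(f)}\,(G_{k\ell})_{\ell\ne k}\ \xrightarrow{\mathcal D}\ \mathcal N(\mathbf 0,\mathbf I).\tag{14}$$

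*Proof:* See Appendix C.

## IV. Cramér–Rao Lower Bound With an Unknown Density

Let $\hat{\mathbf v}(\mathbf X)$ be any estimator of the $k$th row of $\mathbf A^{-1}$. For $\ell\ne k$, its scale-free error is

$$\mathcal R=(\hat{\mathbf v}^T\mathbf A)_\ell/(\hat{\mathbf v}^T\mathbf A)_k,$$

with $\mathcal R=\infty$ if the denominator is zero. For the estimator of Proposition 2, $\mathcal R=G_{k\ell}(1+o_p(1))$. In this section the laws of the other sources are fixed and may be known.

### A. Fisher Information of the Predictive Density

Let the density $f$ of $s_k$ be drawn from a prior, and define

$$\bar f(x)=\mathrm E[f(x)\mid s_{k2},\dots,s_{kN}].$$

Averaging removes the features of $f$ that the sample cannot reveal. Thus $\kappa(\bar f)$ can be finite even when $\kappa(f)$ is infinite. Fix a nonsingular $\mathbf A_0$ and put $\mathbf A_\vartheta=\mathbf A_0(\mathbf I+\vartheta\mathbf e_k\mathbf e_\ell^T)$.

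*Proposition 3:* Suppose that $\bar f^{1/2}$ is almost surely locally absolutely continuous and that $N\,\mathrm E[\kappa(\bar f)]\le\sigma^{-2}$. Then, for every estimator and every $M\ge3$,

$$\sup_{0\le\vartheta\le M^2\sigma}\mathrm E_{\mathbf A_\vartheta}\min\{\mathcal R^2/\sigma^2,M^2\}\ge(1-3/M)^2,\tag{15}$$

where the expectation includes the prior.

*Proof:* See Appendix D.

### B. The Bound for Rough Densities

*Proposition 4:* Let $1<\gamma<2$, let $J$ be a bounded open interval, and let $\mathcal A$ be a neighborhood of $\mathbf A_0$ among the nonsingular matrices. For every sequence of estimators and every $M\ge3$,

$$\sup_{f\in\mathcal C(\gamma,J)}\ \limsup_{N\to\infty}\ \sup_{\mathbf A\in\mathcal A}\ \mathrm E_{f,\mathbf A}\min\{N\kappa_N(f)\mathcal R^2,M^2\}\ge(1-3/M)^2.\tag{16}$$

*Proof:* See Appendix E.

## V. Discussion

### A. Comparison of the Bound With FastICA

Suppose that, for each density in the class, the preliminary estimator satisfies 5) uniformly on $\mathcal A$. By Proposition 2, the left side of (16) is then at most one for FastICA, for every $M$. The right side tends to one as $M\to\infty$. The exact asymptotic minimax variance, in the sense of (16), is therefore

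$$\frac1{N\kappa_N(f)}=\frac{1+\gamma}{|J|}\,\sin\frac{\pi(2-\gamma)}{1+\gamma}\,\Big(\frac{|J|}{BN}\Big)^{3/(1+\gamma)}.\tag{17}$$

At the optimum, $\Omega_k$ and $\beta_k$ have the same order. An analysis that neglects the cost of learning $g$ cannot give this constant.

### B. Symmetric Version

If all sources have the same law and $g_\infty=\psi$ in Corollary 1, then

$$V_k^{1U}\sim\frac1{\kappa-1}+\frac{\Omega_k}{(\kappa-1)^2},\qquad V_{k\ell}^{\rm SYM}\sim\frac14+\frac12V_k^{1U}.$$

These extend (25) and (26) of [1]. In general, (8) gives $V_{k\ell}^{\rm SYM}+V_{\ell k}^{\rm SYM}\ge1/2$. This is why Proposition 2 uses the one-unit version.

### C. Limitations

The bound (16) concerns the worst member of the class. A density whose roughness occupies a small part of $J$ can be separated more accurately, as (17) shows when $J$ is shortened. The cases $\gamma\le1$, unknown $J$, and arbitrary initialization are not covered.

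## VI. Conclusion

Under the assumptions of Proposition 1, the variance formulas for one-unit and symmetric FastICA extend to a nonlinearity learned from the same data, with the single additional term (5). For regular sources and a fixed weight, this term becomes visible at bandwidth $N^{-1/3}$. For the rough densities in $\mathcal C(\gamma,J)$, it determines the optimal filter, and the one-unit algorithm attains the bound (17) with its exact constant.

## Appendix A
## Proof of Proposition 1

### A. Preliminaries

The algorithm is equivariant under rotations of $\mathbf Z$, so we may take $\mathbf Z=\mathbf R^{-1/2}\mathbf U$. The index $k$ is dropped where possible. Put

$$r=hN^{-\varepsilon/2},\qquad\delta=N^{-\varepsilon/2}h^{\gamma-2}.$$

By 4), a term $O_\prec(\delta)$ is $o_p(|\tau|)$. Condition (6) gives

$$N^{-1/2}\le N^{-\varepsilon}h,\qquad(\Theta/N)^{1/2}\le2N^{-\varepsilon}h^{\gamma-1}.\tag{18}$$

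Lemma 1 gives $\beta+\Omega\prec\Theta$. Together with 4) and (18), this yields

$$\big((1+V^{1U})/N\big)^{1/2}=o(r).\tag{19}$$

Let $\boldsymbol\xi_i=(1,s_{1i},\dots,s_{di})^T$. Then $\mathbf z_i=\mathbf L\boldsymbol\xi_i$ with $\mathbf L=[\mathbf 0,\mathbf I]+O_p(N^{-1/2})$. With probability tending to one, every $\mathbf w$ with $|\mathbf w-\mathbf e_k|\le r$ thus has outputs $y_i=s_{ki}+\mathbf t^T\boldsymbol\xi_i$ with $|\mathbf t|\le2r$.

Let $T(\mathbf t)$ be an average as in Lemma 1, with derivative order $n\le1$. Apply (28) to $T$ and (26) to its gradient. By (18),

$$\sup_{|\mathbf t|\le2r}|T(\mathbf t)-\mathrm ET(\mathbf 0)|\prec\delta,\qquad|\mathrm ET(\mathbf 0)|\prec h^{\gamma-2}.\tag{20}$$

### B. Linearization of the Update

Write $\mathbf m(\mathbf w)=\langle\mathbf z_ig_i\rangle$. Its Jacobian is the average over $i\ne j$ of

$$\mathbf z_i\big(\mathbf z_i\,\partial_1K(y_i,y_j)+\mathbf z_j\,\partial_2K(y_i,y_j)\big)^T.$$

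By (20) and independence of the sources, uniformly in $|\mathbf w-\mathbf e_k|\le r$,

$$\mathbf m=\mu\mathbf e_k+O_\prec(\delta),\qquad\langle g_i'\rangle=\rho+O_\prec(\delta),\qquad\nabla\mathbf m=\rho\mathbf I+c\,\mathbf e_k\mathbf e_k^T+O_\prec(\delta),$$

where $|\mu|,|\rho|,|c|\prec h^{\gamma-2}$.

For a unit vector $\mathbf w$, the update (4) equals $\hat\tau(\mathbf w)\mathbf w+\boldsymbol\Phi(\mathbf w)$, where

$$\hat\tau=\mathbf w^T\mathbf m-\langle g_i'\rangle,\qquad\boldsymbol\Phi=\mathbf m-(\mathbf w^T\mathbf m)\mathbf w\ \perp\ \mathbf w.$$

Let $\mathbf w,\mathbf w'$ be unit vectors in the ball. Both $|\mathbf e_k^T(\mathbf w-\mathbf w')|$ and $|\mathbf w'^T(\mathbf w-\mathbf w')|$ are at most $r|\mathbf w-\mathbf w'|$. The increment of $\mathbf m$ is therefore $\rho(\mathbf w-\mathbf w')+O_\prec(\delta)|\mathbf w-\mathbf w'|$, and the increment of $\mathbf w^T\mathbf m$ is $O_\prec(\delta)|\mathbf w-\mathbf w'|$. Hence, uniformly,

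$$\boldsymbol\Phi(\mathbf w)-\boldsymbol\Phi(\mathbf w')=-\tau(\mathbf w-\mathbf w')+o_p(|\tau|)|\mathbf w-\mathbf w'|,\qquad\hat\tau=\tau(1+o_p(1)).\tag{21}$$

### C. Value at the Exact Separating Vector

The unit vector $\mathbf w^*=\mathbf R^{1/2}\mathbf e_k$ has outputs $u_{ki}$. With $g_i$ computed from these outputs, put $\hat\nu=\langle g_i\rangle$ and $\hat\mu=\langle u_{ki}g_i\rangle$. The $k$th entry of $\mathbf R^{1/2}\boldsymbol\Phi(\mathbf w^*)$ is zero. Its $\ell$th entry, multiplied by the sample standard deviation of source $\ell$, is

$$\langle s_{\ell i}g_i\rangle-\hat\nu\langle s_{\ell i}\rangle-\hat\mu\langle s_{\ell i}u_{ki}\rangle.$$

Here $|\mathbf t|=O_p(N^{-1/2})$, and $\mathbf t$ lies in the plane of the two coordinates that multiply $1$ and $s_{ki}$. On this plane, the average $T(\mathbf t)=\langle s_{\ell i}g_i\rangle$ has mean zero, and so do its derivatives along the plane. Applying (28) to these derivatives gives

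$$|T(\mathbf t)-T(\mathbf 0)|\prec N^{-1/2}h^{-1}(\Theta/N)^{1/2}\le N^{-\varepsilon}(\Theta/N)^{1/2}.$$

By (18), (26), and (28), both $\hat\nu-\nu$ and $\hat\mu-\mu$ are $O_\prec(N^{-\varepsilon})$. They multiply averages of order $O_p(N^{-1/2})$. Also, $\mu\langle s_{\ell i}(u_{ki}-s_{ki})\rangle\prec\Theta^{1/2}/N$. Since $\Theta\prec Q$, all these errors are $o_p((Q/N)^{1/2})$.

Define $\boldsymbol\eta_k$ by $\eta_{kk}=0$ and

$$\eta_{k\ell}=\frac1{N(N-1)}\sum_{i\ne j}s_{\ell i}\big[K(s_{ki},s_{kj})-\nu_k-\mu_ks_{ki}\big].$$

The next subsection shows that $\eta_{k\ell}=O_p((Q_k/N)^{1/2})$. Therefore

$$\boldsymbol\Phi(\mathbf w^*)=\boldsymbol\eta_k+o_p\big((Q_k/N)^{1/2}\big).\tag{22}$$

### D. Joint Asymptotic Normality

We show that the variables $(N/Q_k)^{1/2}\eta_{k\ell}$, $\ell\ne k$, and $N^{1/2}R_{k\ell}$, $k<\ell$, are asymptotically independent and standard Gaussian. In the first family, $k$ runs over the sources for which the assumptions hold. Note that $R_{k\ell}=\langle s_{ki}s_{\ell i}\rangle+o_p(N^{-1/2})$, and

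$$(N/Q_k)^{1/2}\eta_{k\ell}=\frac1{\sqrt N}\sum_il_{k\ell}(i)+\frac1{\sqrt N(N-1)}\sum_{i\ne j}c_{k\ell}(i,j),$$

where

$$l_{k\ell}(i)=Q_k^{-1/2}s_{\ell i}[g(s_{ki})-\nu_k-\mu_ks_{ki}],\qquad c_{k\ell}(i,j)=Q_k^{-1/2}s_{\ell i}[K(s_{ki},s_{kj})-g(s_{ki})].$$

The bracket in $l_{k\ell}$ is orthogonal to $1$ and $s_{ki}$. Hence all the $l_{k\ell}$ and the products $s_ks_\ell$ are mutually orthogonal.

Each $c_{k\ell}$ has conditional mean zero given either sample, and distinct kernels $c_{k\ell}(1,2)$ are orthogonal. The expectation of $c_{k\ell}(1,2)c_{k'\ell'}(2,1)$ vanishes unless $(k',\ell')=(\ell,k)$. In that case it is a product of two factors of the form $Q_k^{-1/2}\mathrm E[s_{k2}K(s_{k1},s_{k2})]$. Each is $O_\prec(1)$ by (27), so the contribution to the covariance is $O_\prec(1/N)$. Since $\mathrm El_{k\ell}^2+\mathrm Ec_{k\ell}^2/N=1$, the covariance matrix tends to the identity.

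It remains to check the three negligibility conditions of Lemma 2.

- A function with spectrum in $[-1/h,1/h]$ has supremum at most $h^{-1/2}$ times its $L^2$ norm. By (3) and (29), $\mathrm E(g-g_0)^4\prec\Theta^2/h$. Thus $\mathrm El_{k\ell}^4/N\prec1/(Nh)$.
- The same fact gives $\int(\varphi^4+\varphi'^4)=O(h^{-7})$. Thus $\mathrm Ec_{k\ell}^4/N^3\prec h^{-7}\Theta^{-2}N^{-3}\le1/(Nh)$.
- Convolutions with $\varphi$ and $\varphi'$ have norm at most $1/h$ on $L^2(\mathbb R)$, and $f$ is bounded. Thus $\|c_{k\ell}\|_{\rm op}^2/N\prec1/(Nh^2)$.

All three bounds tend to zero by (6). They persist under symmetrization and fixed linear combinations. Lemma 2 and the Cramér–Wold device prove the claim.

### E. One-Unit Algorithm

Parametrize the unit vectors near $\mathbf e_k$ by the vector $\boldsymbol\theta$ of their other $d-1$ entries. Let $\mathbf F(\boldsymbol\theta)$ contain the same entries of $\boldsymbol\Phi$.

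By (19), (21), and (22), with probability tending to one, the map $\boldsymbol\theta\mapsto\boldsymbol\theta+\mathbf F(\boldsymbol\theta)/\tau$ is a contraction of the ball $|\boldsymbol\theta|\le r/2$ into itself. Its fixed point defines a unit vector $\hat{\mathbf w}$. Since $\boldsymbol\Phi\perp\mathbf w$, we have $\boldsymbol\Phi(\hat{\mathbf w})=\mathbf 0$.

An iteration of the algorithm normalizes $\mathbf w+\boldsymbol\Phi(\mathbf w)/\hat\tau(\mathbf w)$. By (21), this vector equals $\hat{\mathbf w}+o_p(1)|\mathbf w-\hat{\mathbf w}|$, uniformly on the ball. Moreover, (21) gives

$$\hat{\mathbf w}-\mathbf w^*=\boldsymbol\Phi(\mathbf w^*)/\tau+o_p(1)|\hat{\mathbf w}-\mathbf w^*|,$$

so $|\hat{\mathbf w}-\mathbf e_k|=o_p(r)$. The iterates therefore remain in the ball and converge to $\hat{\mathbf w}$.

The limiting gain vector is $\mathbf e_k+\mathbf R^{-1/2}(\hat{\mathbf w}-\mathbf w^*)$. Hence

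$$G_{k\ell}=\eta_{k\ell}/\tau_k+o_p\big((V_k^{1U}/N)^{1/2}\big),$$

which proves the one-unit assertion.

### F. Symmetric Algorithm

Let $r$ now be the smallest of the $d$ radii, and put $\bar\tau=\max_k|\tau_k|$ and $e_N^2=\max_k(1+V_k^{1U})/N$. The ratio assumption and (19) give $e_N=o(r)$.

Write $\mathbf W=\exp\mathbf Y$, where $\mathbf Y$ is skew-symmetric with Frobenius norm $|\mathbf Y|\le r/2$. Define

$$C_{k\ell}=\operatorname{sign}(\tau_k)\,\boldsymbol\Phi_k(\mathbf w_k)^T\mathbf w_\ell,\qquad\Psi_{k\ell}(\mathbf Y)=\frac{C_{k\ell}-C_{\ell k}}{|\tau_k|+|\tau_\ell|}.$$

By (21) and (22), uniformly on this ball, $\mathbf C=o_p(\bar\tau)$ and

$$\boldsymbol\Psi(\mathbf Y)-\boldsymbol\Psi(\mathbf Y')=-(\mathbf Y-\mathbf Y')+o_p(1)|\mathbf Y-\mathbf Y'|.\tag{23}$$

The $\ell$th entry of $\mathbf w_k^*$ is $R_{k\ell}/2+O_p(1/N)$. Thus

$$\Psi_{k\ell}(\mathbf 0)=\frac{\operatorname{sign}(\tau_k)\eta_{k\ell}-\operatorname{sign}(\tau_\ell)\eta_{\ell k}+(|\tau_k|-|\tau_\ell|)R_{k\ell}/2}{|\tau_k|+|\tau_\ell|}+o_p(e_N).\tag{24}$$

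The contraction principle gives a zero $\hat{\mathbf Y}=\boldsymbol\Psi(\mathbf 0)+o_p(e_N)$ of $\boldsymbol\Psi$.

An iteration multiplies $\mathbf W$ on the left by the orthogonal polar factor of $\operatorname{diag}|\hat\tau_k|+\mathbf C$. The polar factor is smooth on nonsingular matrices and equals $\mathbf I$ on symmetric positive definite ones. Its derivative at a positive diagonal matrix $\operatorname{diag}(d_k)$ maps $\mathbf E$ to the matrix with entries $(E_{k\ell}-E_{\ell k})/(d_k+d_\ell)$ [1, Lemma 2].

Divide by $\bar\tau$ and expand around the symmetric part. The polar factor is $\mathbf I+\boldsymbol\Psi+o_p(1)|\boldsymbol\Psi|$, so the next iterate has logarithm $\mathbf Y+\boldsymbol\Psi+o_p(1)|\boldsymbol\Psi|$. By (23), this is $\hat{\mathbf Y}+o_p(1)|\mathbf Y-\hat{\mathbf Y}|$. Convergence follows.

Finally, $\mathbf G=\exp(\hat{\mathbf Y})\mathbf R^{-1/2}$, and (24) yields

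$$G_{k\ell}=\frac{\operatorname{sign}(\tau_k)\eta_{k\ell}-\operatorname{sign}(\tau_\ell)\eta_{\ell k}-|\tau_\ell|R_{k\ell}}{|\tau_k|+|\tau_\ell|}+o_p(e_N).\tag{25}$$

The ratio assumptions make $V_{k\ell}^{\rm SYM}/N$ comparable to $e_N^2$. Subsection D completes the proof. ∎

## Appendix B
## Lemmas

*Lemma 1:* Assume 1)–3) of Proposition 1. Fix a polynomial $P$ and a partial derivative $\partial^\alpha K$ of order $n\ge0$. With $y_i=s_{ki}+\mathbf t^T\boldsymbol\xi_i$, put

$$\Pi_{ij}=P(\boldsymbol\xi_i,\boldsymbol\xi_j)\,\partial^\alpha K(y_i,y_j),\qquad T(\mathbf t)=\frac1{N(N-1)}\sum_{i\ne j}\Pi_{ij}.$$

Let $\|\cdot\|_2$ denote the root mean square. Uniformly in $|\mathbf t|\le h/2$ and for $j=1,2$,

$$|\mathrm E\Pi_{12}|\prec h^{\gamma-\max(n+1,2)},\tag{26}$$

$$\|\mathrm E[\Pi_{12}\mid\boldsymbol\xi_j]\|_2\prec h^{\gamma/2-1-n},\qquad\|\Pi_{12}\|_2\prec h^{-3/2-n}.\tag{27}$$

Moreover,

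$$\sup_{|\mathbf t|\le h/2}|T(\mathbf t)-\mathrm ET(\mathbf t)|\prec h^{-n}(\Theta/N)^{1/2}.\tag{28}$$

*Proof:* The term $g_0$ contributes $O(1)$ to (26) and (27). The rest of $\partial^\alpha K$ is a finite linear combination of terms $b^{(p_1)}(y_1)\varphi^{(m)}(y_1-y_2)b^{(p_2)}(y_2)$ with $m\le n+1$. We may take $P$ to be a monomial.

Condition on all sources other than the $k$th. The bounds below hold up to polynomial factors in the conditioning variables, which are integrable by 1).

Each $y_j$ is an affine function of $s_{kj}$ with slope in $[1/2,3/2]$. Its conditional density $f_j$ therefore satisfies 2) with uniform constants. Let $v_j$ be the product of $f_j$, $b^{(p_j)}$, and the relevant power of $s_{kj}$, viewed as a function of $y_j$. By 3), $\|v_j\|\prec1$ and $\|\Delta_hv_j\|^2\prec h^\gamma$. Since $|e^{\mathrm i\omega h}-1|\ge|\omega|h/2$ for $|\omega|\le1/h$, Plancherel's identity gives

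$$\int_{|\omega|\le1/h}(1+\omega^2)|\mathcal Fv_j|^2\,d\omega\prec h^{\gamma-2}.\tag{29}$$

Consequently,

$$\Big|\int v_1\,(\varphi^{(m)}*v_2)\Big|\prec h^{\gamma-\max(m,2)},\qquad\|\varphi^{(m)}*v_j\|\prec h^{\gamma/2-\max(m,1)}.$$

Also, $\|\varphi^{(m)}\|\le h^{-m-1/2}$. The densities $f_j$ are bounded, so these three estimates give (26) and (27) after the conditioning is removed.

The variance formula for U-statistics and (27) give

$$\operatorname{var}T(\mathbf t)\prec N^{-1}h^{\gamma-2-2n}+N^{-2}h^{-3-2n}=h^{-2n}\Theta/N.$$

A derivative of $T$ of order $j$ is a finite sum of averages of the same type, with $n+j$ in place of $n$. On the ball of radius $h/2$ in $\mathbb R^{d+1}$, Sobolev's inequality bounds $\sup|F|^2$ by a constant times the sum, over $|\alpha|\le d+1$, of the ball averages of $h^{2|\alpha|}|\partial^\alpha F|^2$. Apply it to $F=T-\mathrm ET$ and take expectations. This proves (28). ∎

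*Lemma 2:* Let $\boldsymbol\xi_i$ be i.i.d. Let $l=l_N$ have mean zero, and let $c=c_N$ be symmetric with $\mathrm E[c(\boldsymbol\xi_1,\boldsymbol\xi_2)\mid\boldsymbol\xi_1]=0$. Write $\|c\|_{\rm op}$ for the norm of the integral operator with kernel $c$ on $L^2$ of the law of $\boldsymbol\xi_1$. Suppose that $\mathrm El^2+\mathrm Ec^2/(2N)\to v$ and

$$\mathrm El^4/N+\mathrm Ec^4/N^3+\|c\|_{\rm op}^2/N\to0.$$

Then $N^{-1/2}\sum_il(\boldsymbol\xi_i)+N^{-3/2}\sum_{j<i}c(\boldsymbol\xi_i,\boldsymbol\xi_j)$ converges in distribution to $\mathcal N(0,v)$.

*Proof:* As in [19], grouping the terms by $i$ gives martingale differences. The sum of their fourth moments is $O(\mathrm El^4/N+\mathrm Ec^4/N^3)$, which implies the Lindeberg condition.

Let $c_2$ be the kernel of the squared operator, and let $cl$ be the image of $l$. The conditional variances sum to

$$\mathrm El^2+2\sum_j\frac{N-j}{N^2}(cl)(\boldsymbol\xi_j)+\sum_j\frac{N-j}{N^3}c_2(\boldsymbol\xi_j,\boldsymbol\xi_j)+2\sum_{j<j'}\frac{N-j'}{N^3}c_2(\boldsymbol\xi_j,\boldsymbol\xi_{j'}).$$

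The mean of this expression tends to $v$. Up to constants, the variances of its three sums are at most $\|c\|_{\rm op}^2\mathrm El^2/N$, $\mathrm Ec^4/N^3$, and $\|c\|_{\rm op}^2\mathrm Ec^2/N^2$. All tend to zero. A martingale array that satisfies the Lindeberg condition, and whose conditional variance tends in probability to a constant $v$, has the limit $\mathcal N(0,v)$ [24, Ch. 3]. ∎

## Appendix C
## Proof of Proposition 2

### A. The Tuning Sample

Let $\hat F$ be the empirical distribution function of the outputs in Step 1, and let $F$ be that of $s_k$. By 1) and 5), $\int|\hat F-F|=O_p(n^{-1/2})$. It follows that $\tilde f\to f$ uniformly on $J$, in probability.

It also follows that $\hat f$ is within $O_p(n^{-1/2+1/3})$ in $L^1$ of the correspondingly smoothed $f$. Since $\int|\Delta_tf|\le2H(t)$, the smoothing error in $L^1$ is $O(n^{-\gamma/6})$. Therefore

$$\|\hat f^{1/2}-f^{1/2}\|^2\le\int|\hat f-f|=O_p(n^{-1/6}).$$

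This is $o_p(H^2(t))$ at both points of Step 2. Hence $\hat\gamma-\gamma=o_p(1/\log N)$, and $\hat a\to a$ and $\hat\omega/\omega_N\to1$ in probability.

By passing to subsequences, we may assume that these convergences hold almost surely. We then condition on the tuning sample, which is independent of the remaining $N-n\sim N$ samples. The kernel becomes nonrandom and has the following properties:

- $b$ is bounded and supported in $J$, and $b^2f\to1$ uniformly on compact subsets of $J$;
- $\lambda(\omega_Nx)\to\lambda_*(x)=1/(1+|x|^{1+\gamma})$ uniformly, and $\lambda(\omega_Nx)\le C/(1+x^2)$;
- $h=N^{-1/(1+\gamma)+o(1)}$, so (6) holds.

Assumptions 2) and 3) of Proposition 1 are thus satisfied. In addition, $\int|(\omega\lambda)''|\,d\omega$ is bounded, so

$$|\varphi'(x)|\le C/x^2.\tag{30}$$

### B. Spectrum of $D$

Put $q=\sqrt f$. Then $1-H^2(t)/2$ is the characteristic function of the symmetric density $|\mathcal Fq|^2/(2\pi)$. We use Pitman's theorem [25, Th. 8.1.10]. It states that if a symmetric law has characteristic function $1-(c+o(1))t^\gamma$ as $t\downarrow0$, with $0<\gamma<2$, then its mass outside $[-u,u]$ is asymptotic to $(2c/\pi)\Gamma(\gamma)\sin(\pi\gamma/2)u^{-\gamma}$. Integration by parts gives

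$$\frac1{2\pi}\int_{-u}^u4\omega^2|\mathcal Fq|^2\,d\omega\sim\frac B\pi\,\frac{u^{2-\gamma}}{2-\gamma}.\tag{31}$$

Choose compact intervals $J_0\subset J_1\subset J_2\subset J$, each in the interior of the next. We have

$$\Delta_t(bf-2q)=\big[b\cdot(q+q(\cdot+t))-2\big]\Delta_tq+f(\cdot+t)\Delta_tb.$$

The bracket is bounded, and it tends to zero uniformly on $J_1$ as $N\to\infty$ and $t\to0$. Outside $J_1$, the $L^2$ norm of $\Delta_tq$ is $O(t)$. For each fixed $x_0>0$, it follows that

$$\|\Delta_t(bf-2q)\|=o(t^{\gamma/2})\quad\text{uniformly in }0<t\le1/(x_0\omega_N).$$

Now $D-2q'=(bf-2q)'-b'f$ and $\|b'f\|\prec1$. By the inequality used for (29), the relation (31) remains true with $|\mathcal FD|^2$ in place of $4\omega^2|\mathcal Fq|^2$, uniformly in $u\ge x_0\omega_N$.

Put $c_N=B\omega_N^{2-\gamma}/\pi$. The bound $\lambda(\omega_Nx)\le C/(1+x^2)$ controls the high frequencies, and we obtain

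$$\frac1{2\pi}\int\lambda^j|\mathcal FD|^2\,d\omega\sim c_N\int_0^\infty\lambda_*^j\,x^{1-\gamma}\,dx,\qquad j=1,2.\tag{32}$$

### C. Evaluation of the Variance

By (3), $\rho_k$ equals the left side of (32) with $j=1$. Thus $\rho_k\sim\kappa_N(f)$.

Next, $\beta_k=\int b^2f\,(\varphi*D)^2$. A smooth cutoff splits $bf$ into $v_1+v_2$, where $v_1$ is bounded and supported in $J_1$, and $\|v_2'\|\prec1$. Then

$$\varphi*D=\varphi'*v_1+\varphi*(v_2'-b'f).$$

By (30), its $L^2$ norm outside $J_2$ is $O_\prec(1)$. On $J_2$ we have $b^2f\to1$. Hence (32) with $j=2$ gives

$$\beta_k\sim c_N\int_0^\infty\lambda_*^2\,x^{1-\gamma}\,dx.$$

By (30), the density $\varphi'^2/\|\varphi'\|^2$ concentrates at zero. Also, $b^2f$ tends in $L^2$ to the indicator of $J$. The term $-b(x)\varphi'(x-x')b(x')$ of $K$ therefore has mean square asymptotic to $|J|\,\|\varphi'\|^2$, which is of order $\omega_N^3$. The other term of $K$ has mean square $O_\prec(\omega_N)$, and $\beta_k=O(\omega_N)$. Thus

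$$\Omega_k\sim\frac{|J|\omega_N^3}{\pi N}\int_0^\infty\lambda_*^2x^2\,dx=c_N\int_0^\infty\lambda_*^2x^2\,dx.$$

Since $\lambda_*^2(x^{1-\gamma}+x^2)=\lambda_*x^{1-\gamma}$, we get $\beta_k+\Omega_k\sim\kappa_N(f)$.

Finally, let $v=bf$ or $v=xbf$. Because $\gamma>1$,

$$\int|\omega||\mathcal Fv|^2\,d\omega=C\int_0^\infty\|\Delta_tv\|^2t^{-2}\,dt\prec1.$$

Plancherel's identity and the Cauchy–Schwarz inequality then give $|\mu_k|+|\nu_k|\prec1$.

We have shown that $|\tau_k|\sim Q_k\sim\kappa_N(f)$. This verifies assumption 4) and gives $V_k^{1U}\sim1/\kappa_N(f)$. Proposition 1 proves (14) conditionally on the tuning sample, and bounded convergence removes the conditioning. ∎

## Appendix D
## Proof of Proposition 3

Let $p_N$ be the joint density of $s_{k1},\dots,s_{kN}$ after averaging over the prior. It is symmetric and equals $\bar f(s_{k1})\,p_{N-1}(s_{k2},\dots,s_{kN})$. Therefore

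$$4\int|\nabla\sqrt{p_N}|^2=N\,\mathrm E[\kappa(\bar f)]\le\sigma^{-2}.$$

Under $\mathbf A_\vartheta$, the $k$th row of $\mathbf A_0^{-1}\mathbf X$ has conditional density $p_N(\cdot-\vartheta\mathbf s_\ell)$, where $\mathbf s_\ell$ holds the samples of source $\ell$. The law of the other rows does not depend on $\vartheta$, and $\mathrm E[\mathbf s_\ell\mathbf s_\ell^T]=\mathbf I$. The $L^2$ distance between the square roots of the data densities at $\vartheta$ and $\vartheta'$ is thus at most $|\vartheta-\vartheta'|/(2\sigma)$.

Write $\vartheta=\sigma u$. Then $\mathcal R/\sigma=Y+u$, where the statistic $Y$ does not depend on $u$. Let $[x]$ denote $x$ clipped to $[-M,M]$, put $m(u)=\mathrm E_u\,[Y+u]$, and let $\mathcal E$ be the left side of (15). We may assume that $\mathcal E\le1$.

For $0<t<1$ and $0\le u\le M^2-t$,

$$m(u+t)-m(u)=\mathrm E_{u+t}\big([Y+u+t]-[Y+u]\big)+(\mathrm E_{u+t}-\mathrm E_u)[Y+u].$$

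By Markov's inequality, the first term is at least $t(1-(M-t)^{-2})$. By the Cauchy–Schwarz inequality, the second has absolute value at most $(t/2)(2\sqrt{\mathcal E}+t)$.

Sum over equal steps from $0$ to $M^2$, use $|m|\le M$, and let $t\to0$. This gives $2/M\ge1-M^{-2}-\sqrt{\mathcal E}$, which implies (15). ∎

## Appendix E
## Proof of Proposition 4

### A. The Prior

Fix $a>0$, the corresponding $B$, and a small $\eta>0$. Choose $J_0=[x_0,x_0+L]\subset J$ with $L\ge(1-\eta)|J|$. Put

$$\zeta_j=\frac{\pi j}L,\qquad e_j(x)=\sqrt{2/L}\,\sin(\zeta_j(x-x_0))\,1_{J_0}(x),\qquad\sigma_j^2=\frac BL\zeta_j^{-1-\gamma}.$$

Let $f_0$ be the standard Gaussian density. Choose smooth functions $d_0,d_1,d_2$ supported in $J_0$ with $\int x^id_m=\delta_{im}$ for $0\le i,m\le2$. Define

$$\phi_j=\sqrt{f_0}\,e_j-\sum_{m=0}^2d_m\int x^m\sqrt{f_0}\,e_j\,dx.$$

The moments of $\phi_j$ of orders $0,1,2$ vanish, and $\int\phi_j^2/f_0\to1$.

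Let $\epsilon_j$ be i.i.d. with density proportional to $(1-x^2/p)^{(p-3)/2}$ on $|x|\le\sqrt p$, where $p>3$ and $p/(p-1)\le1+\eta$. They have zero mean and unit variance. Integration by parts gives, for smooth $v$,

$$\mathrm E[\epsilon_jv(\epsilon_j)]=\mathrm E\Big[\frac{p-\epsilon_j^2}{p-1}\,v'(\epsilon_j)\Big].\tag{33}$$

The prior is the law of

$$f=f_0+\sum_{j\ge j_0}\theta_j\phi_j,\qquad\theta_j=\sigma_j\epsilon_j.$$

Since $\gamma>1$, we have $\sum\sigma_j<\infty$. For $j_0$ large, every realization is therefore a continuous density with zero mean and unit variance, and

$$|f-f_0|\le\eta f_0,\qquad\int\phi_j^2/f\le1+3\eta\quad(j\ge j_0).$$

### B. The Prior Is Concentrated on the Class

Only (10) needs proof. Translate the coordinate so that $x_0=0$. Let $X=\sum_{j\ge j_0}\theta_je_j$, and let $\tilde X$ be its odd $2L$-periodic extension. With $\alpha_j=2t^{-\gamma/2}\sigma_j\sin(\zeta_jt/2)$,

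$$Y_t(x)\overset{\rm def}=\frac{\tilde X(x+t/2)-\tilde X(x-t/2)}{t^{\gamma/2}}=\sqrt{2/L}\sum_j\epsilon_j\alpha_j\cos(\zeta_jx).$$

For each fixed $j$, $\alpha_j\to0$ as $t\to0$. Hence, for each $m\ge0$,

$$\int_0^LY_t^2\cos(\zeta_mx)\,dx=\sum_j\epsilon_j\epsilon_{j+m}w_j+o(1),\qquad w_j=\alpha_j\alpha_{j+m}.$$

The weights satisfy $|w_{j+1}-w_j|\le C_mt^{1-\gamma}j^{-1-\gamma}\min(1,jt)$, so $\sum_jj|w_{j+1}-w_j|$ is bounded in $t$. By the strong law, the partial sums of $\epsilon_j\epsilon_{j+m}-\delta_{m0}$ up to $n$ are almost surely $o(n)$. Summation by parts now shows that $\epsilon_j\epsilon_{j+m}$ may be replaced by $\delta_{m0}$ in the limit. Moreover,

$$\sum_j\alpha_j^2\to\frac B\pi\int_0^\infty2(1-\cos x)x^{-1-\gamma}\,dx=4a.$$

Almost surely, therefore, $Y_t^2\,dx$ converges weakly on $[0,L]$ to $(4a/L)\,dx$.

The increments of $X$ and $\tilde X$ on $[0,L]$ differ only near the endpoints. There the contribution of $Y_t^2$ vanishes, because its limit has no atoms. The increments of $X$ that straddle an endpoint contribute $\int_0^tX^2+\int_{L-t}^LX^2$. This quantity is monotone in $t$ and has mean $O(t^{1+\gamma})$. The Borel–Cantelli lemma along $t=2^{-n}$ shows that it is almost surely $o(t^\gamma)$.

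Near $J_0$ we have $\Delta_tf=\sqrt{f_0}\,\Delta_tX+O(t)$, and outside $J_0$ we have $f=f_0$. Dividing by $\sqrt f+\sqrt{f(\cdot+t)}$, we obtain (10) almost surely, with

$$a(f)=\frac aL\int_{J_0}\frac{f_0}f=a(1+O(\eta)).\tag{34}$$

### C. Information in the Predictive Density

Let $\bar\theta_j$ be the posterior mean of $\theta_j$ given $N-1$ samples. Put $v_j=\mathrm E\bar\theta_j^2$ and $m_j(\boldsymbol\theta)=\mathrm E[\bar\theta_j\mid\boldsymbol\theta]$. Then $v_j=\mathrm E[\theta_jm_j]$, so $\mathrm Em_j^2\ge v_j^2/\sigma_j^2$.

The derivative $\partial m_j/\partial\theta_j$ is the conditional covariance of $\bar\theta_j$ with the likelihood score for $\theta_j$. That score has variance at most $(1+3\eta)N$. Put $N'=(1+\eta)^2(1+3\eta)N$. By (33) and the Cauchy–Schwarz inequality,

$$v_j^2\le N'\sigma_j^4\,\mathrm E[\operatorname{var}(\bar\theta_j\mid\boldsymbol\theta)]\le N'\sigma_j^4\,(v_j-v_j^2/\sigma_j^2).$$

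Hence $v_j\le N'\sigma_j^4/(1+N'\sigma_j^2)$.

Let $\kappa_N^0$ be the value of (12) for the fixed constant $a$. Comparing a decreasing series with an integral gives

$$\sum_j\zeta_j^2v_j\le\frac B\pi\int_0^\infty\frac{\omega^{1-\gamma}\,d\omega}{1+L\omega^{1+\gamma}/(BN')}=(1+O(\eta))\,\kappa_N^0.\tag{35}$$

The predictive density is $\bar f=f_0+\sum\bar\theta_j\phi_j\ge(1-\eta)f_0$. The derivatives $e_j'$ are orthogonal with norms $\zeta_j$. By (35), $\bar f$ is thus almost surely absolutely continuous, and

$$\kappa(\bar f)^{1/2}\le(1-\eta)^{-1/2}\Big[\Big(\sum_j\zeta_j^2\bar\theta_j^2\Big)^{1/2}+C\Big],$$

where $C$ does not depend on $N$. For large $N$, this gives $\mathrm E[\kappa(\bar f)]\le(1+O(\eta))\kappa_N^0$.

### D. Completion of the Proof

Apply Proposition 3 with $\sigma^{-2}=(1+O(\eta))N\kappa_N^0$. For large $N$, all matrices in (15) belong to $\mathcal A$. By (34), $N\kappa_N(f)\ge(1-O(\eta))\sigma^{-2}$ almost surely. The prior average of

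$$\sup_{0\le\vartheta\le M^2\sigma}\mathrm E_{f,\mathbf A_\vartheta}\min\{N\kappa_N(f)\mathcal R^2,M^2\}$$

is therefore at least $(1-O(\eta))(1-3/M)^2$.

This expression is bounded by $M^2$. By the reverse Fatou lemma, the prior average of its upper limit satisfies the same bound. The prior is concentrated on $\mathcal C(\gamma,J)$, so letting $\eta\to0$ proves (16). ∎
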